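# The two-step subgradient extragradient method with interchanged projections can diverge for monotone operators in a real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A corollary of Yordsorn, Kumam and Rehman (Carpathian J. Math. 36 (2020), 313–330) states a two-step method that projects first onto the feasible set and then onto a half-space. We ask whether this order can be made to work. We consider the supporting half-space supplied by the first projection and its translates, indexed by $\tau\ge0$. For every $\tau\ne1$, every step size $\lambda$ and every constant inertial parameter in $[0,1/3)$, we construct a solvable infinite-dimensional variational inequality, with an affine monotone operator, on which the iterates grow at least like $\sqrt{\ln n}$. For $\tau<1$, keeping all earlier supporting half-spaces does not help. We also prove a matching upper bound when there is no inertia, the operator is monotone and $L$-Lipschitz on the whole space, and $\lambda L\max\{1,\tau\}<1/2$. Under these assumptions the method converges weakly if the feasible set is bounded or the dimension is finite. In infinite dimensions it converges weakly on all such problems only for $\tau=1$, where it is Malitsky's reflected gradient method.

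*2020 Mathematics Subject Classification.* 47J25, 47H05, 47J20, 65K15.

*Key words and phrases.* Subgradient extragradient method, Popov's method, reflected gradient method, variational inequality, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathbb H\to\mathbb H$. The variational inequality problem asks for $p\in C$ with $\langle F(p),z-p\rangle\ge0$ for all $z\in C$. Popov's variant [11] of the extragradient method [6] is
$$x_{n+1}=P_C(x_n-\lambda F(y_n)),\qquad y_{n+1}=P_C(x_{n+1}-\lambda F(y_n)).\tag{1.1}$$
Lyashko and Semenov [7] extended it to equilibrium problems. Using an idea of Censor, Gibali and Reich [2], Malitsky and Semenov [9] showed that the *first* projection in (1.1) can be replaced by a projection onto a half-space.

Yordsorn, Kumam and Rehman [13] combined these techniques with an inertial point $w_n$. In their Corollary 3.1, which treats variational inequalities, the half-space occupies the *second* place:
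$$x_{n+1}=P_C(w_n-\lambda F(y_n)),\qquad y_{n+1}=P_{H}(x_{n+1}-\lambda F(y_n)).\tag{1.2}$$
The interchange may be a misprint, since their main algorithm uses the usual order. With the half-space printed there, the corollary fails for an elementary reason (Remark 3.1).

The order (1.2) nevertheless deserves study. It costs no more than the usual order and keeps $x_n$ feasible. Moreover, its first projection supplies a half-space $T_{n+1}$ supporting $C$ at $x_{n+1}$, exactly as in [2]. One would expect this half-space to rescue the corollary, at least for monotone operators and small steps.

We show that it does not. We study a family of translates $H_{n+1}\supset T_{n+1}$ with an offset $\tau\ge0$, where $\tau=0$ gives $T_{n+1}$. Without inertia, $\tau=1$ gives $y_{n+1}=2x_{n+1}-x_n$, which is the projected reflected gradient method of Malitsky [8].

Our main result, Theorem 4.3, gives an unbounded orbit for every $\tau\neq1$, every step size and every constant inertia $\alpha\in[0,1/3)$. The space is infinite-dimensional and the operator is affine with skew-adjoint linear part, so all assumptions of [13] on $F$ hold. Thus, without inertia and for small steps, the second projection can be taken onto any of the three sets
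$$C\ \subset\ T_{n+1}\ \subset\ H_{n+1}\quad(\tau=1),$$
and convergence is guaranteed for the smallest and the largest, but not for the middle one.

Theorem 3.6 shows that the example is extremal. It assumes no inertia, an operator that is monotone and $L$-Lipschitz on $\mathbb H$, and $\sigma=\lambda L\max\{1,\tau\}<1/2$. Then every solution $p$ satisfies
$$\|x_n-p\|^2\le\frac{4(1-\tau)^2\lambda^2\|F(p)\|^2}{1-2\sigma}\,\ln n+O(1).$$
For $\tau\le2$ and $\sigma\le1/4$, the example attains the leading term up to an absolute factor. The theorem also shows that divergence requires an unbounded feasible set and infinite dimension.

The closest earlier results concern $\tau=1$. Malitsky [8] proved weak convergence for $\lambda L<\sqrt2-1$, and Cai and Zheng [1] proved an $O(n^{-1/2})$ last-iterate rate. The step range has since been enlarged to $\lambda L<1/2$, as reported in [3]. We claim no new convergence range for that case. Shehu's examples [12] for reflection methods on monotone inclusions require $\lambda L\ge1/2$, whereas the failure found here occurs at every step size. We know of no earlier analysis of the case $\tau\ne1$.

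Section 2 collects the tools. Section 3 states the algorithm and proves the positive results. Section 4 constructs the example.

## 2. Preliminaries

We write $VI(F,C)$ for the solution set and $[s]_+=\max\{s,0\}$. The normal cone at $x\in C$ is
$$N_C(x)=\{v:\langle v,z-x\rangle\le0\ \text{ for all } z\in C\}.$$
Recall that $P_C(x+v)=x$ if and only if $v\in N_C(x)$.

**Definition 2.1.** The operator $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb H$. It is *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb H$.

**Lemma 2.2** (Minty; see [8, Lemma 2.2])**.** *Let $F$ be continuous and monotone. A point $p\in C$ belongs to $VI(F,C)$ if and only if $\langle F(z),z-p\rangle\ge0$ for all $z\in C$.*

**Lemma 2.3** (Opial [10])**.** *Let $S\subset\mathbb H$ be nonempty, and suppose that $\|x_n-z\|$ converges for each $z\in S$. Then $\{x_n\}$ has at most one weak cluster point in $S$. If all its weak cluster points lie in $S$, it converges weakly.*

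**Remark 2.4.** Let $F(x)=Ax+q$, where $A$ is bounded and $A^*=-A$. Then $F$ is monotone and $\|A\|$-Lipschitz. The function $x\mapsto\langle F(x),y-x\rangle=\langle Ax,y\rangle+\langle q,y-x\rangle$ is weakly continuous. Hence Assumption 2 of [13] holds as soon as a solution exists.

## 3. An algorithm with interchanged projections

**Assumption 1.** $F$ is monotone and $L$-Lipschitz on $\mathbb H$, and $VI(F,C)\neq\emptyset$.

**Remark 3.1.** In [13, Corollary 3.1], $y_1$ is obtained by projecting onto $C$. Afterwards the set in (1.2) is $\{z:\langle w_n-\lambda F(y_{n-1})-y_n,z-y_n\rangle\le0\}$. Take $C=[0,\infty)\subset\mathbb R$, $F\equiv1$, no inertia and $x_0=2\lambda$. By induction all these sets equal $\mathbb R$, and $y_n=-\lambda\notin C$ for $n\ge2$. The half-space must therefore be changed.

---

**Algorithm 1** (Two-step method with interchanged projections)

**Initialization.** Choose $x_{-1},x_0\in C$, $y_0\in\mathbb H$, $\lambda>0$ and $\alpha\in[0,1)$. Repeat the following steps for $n\ge0$.

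**Step 1.** Compute
$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda F(y_n)),$$
$$u_{n+1}=x_{n+1}-w_n,\qquad v_{n+1}=w_n-\lambda F(y_n)-x_{n+1}.$$

**Step 2.** Choose $\tau_{n+1}\ge0$, put
$$H_{n+1}=\{z:\langle v_{n+1},z-x_{n+1}\rangle\le\tau_{n+1}[\langle v_{n+1},u_{n+1}\rangle]_+\},$$
and compute $y_{n+1}=P_{H_{n+1}}(x_{n+1}-\lambda F(y_n))$.

---

Since $v_n\in N_C(x_n)$, we have
$$C\subset T_n:=\{z:\langle v_n,z-x_n\rangle\le0\}\subset H_n.$$
When $\langle v_n,u_n\rangle>0$, every closed half-space containing $T_n$ arises from some $\tau_n$.

**Lemma 3.2.** *Let $n\ge1$. If $v_n=0$, then $y_n=x_n+u_n$. If $v_n\ne0$ and $\langle v_n,u_n\rangle\ge0$, then*
$$y_n=x_n+u_n-t_nv_n,\qquad t_n=\max\Big\{-1,\ (1-\tau_n)\frac{\langle v_n,u_n\rangle}{\|v_n\|^2}\Big\}.$$

*Proof.* The point being projected is $x_n-\lambda F(y_{n-1})=x_n+u_n+v_n$. If $v_n=0$, then $H_n=\mathbb H$. Otherwise the projection subtracts $\big[1+(1-\tau_n)\langle v_n,u_n\rangle/\|v_n\|^2\big]_+v_n$. □

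In the rest of this section we impose Assumption 1 and
$$\alpha=0,\qquad \tau_n\equiv\tau,\qquad \bar\tau=\max\{1,\tau\},\qquad \sigma=\lambda L\bar\tau<\tfrac12 .\tag{3.1}$$
Then $u_n=x_n-x_{n-1}$, and $\langle v_n,u_n\rangle\ge0$ because $x_{n-1}\in C$. In particular, $\tau=1$ gives $y_n=2x_n-x_{n-1}$. Put
$$\rho=\tfrac12-\sigma,\qquad b_n=u_n-u_{n-1},\qquad k_n=y_n-x_n-u_n,\qquad m_n=\frac{\langle v_n,u_n\rangle}{\|v_n\|},$$
with $m_n=0$ if $v_n=0$.

**Lemma 3.3.** *For $n\ge1$,*
$$m_n\le\|b_{n+1}\|,\qquad \|k_n\|\le|1-\tau|m_n,\qquad \|y_n-x_{n+1}\|\le\bar\tau\|b_{n+1}\|,\qquad \langle v_n,y_n-x_{n+1}\rangle\ge0 .$$

*Proof.* We have $y_n-x_{n+1}=k_n-b_{n+1}$, so everything is clear if $v_n=0$. Otherwise let $\hat v=v_n/\|v_n\|$. From $x_{n+1}\in C$ we get $\langle\hat v,u_{n+1}\rangle\le0$, and hence $\langle\hat v,b_{n+1}\rangle\le-m_n$. This gives the first inequality.

The second follows from Lemma 3.2, and together they give the third when $\tau\ge1$. When $\tau<1$, we have $k_n=-(1-\tau)m_n\hat v$, so
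$$\|k_n-b_{n+1}\|^2\le\|b_{n+1}\|^2-2(1-\tau)m_n^2+(1-\tau)^2m_n^2\le\|b_{n+1}\|^2 .$$
Finally, $t_n\|v_n\|^2\le\langle v_n,u_n\rangle$, so $\langle v_n,y_n-x_n\rangle\ge0\ge\langle v_n,x_{n+1}-x_n\rangle$. □

For $n\ge2$ define
$$e_n=\lambda\big(F(x_n)-F(y_{n-1})\big),\qquad g_n=\lambda F(x_n)+v_n=e_n-u_n,$$
$$G_n=\|u_n\|^2-2\langle e_n,u_n\rangle+\tfrac12\|b_n\|^2 .$$
The quantity $G_n$ is a variant of the potential used by Cai and Zheng [1] for $\tau=1$. Lemma 3.3 gives $\|e_n\|\le\sigma\|b_n\|$, and therefore
$$\max\{\|g_n\|^2,\tfrac12\|u_n\|^2\}\le G_n\le\min\{\|g_n\|^2+\tfrac12\|b_n\|^2,\ \tfrac32\|u_n\|^2+\|b_n\|^2\}.\tag{3.2}$$

**Lemma 3.4.** *For $n\ge2$,*
$$G_{n+1}+\rho\big(\|b_n\|^2+\|b_{n+1}\|^2\big)+2\|v_{n+1}\|m_{n+1}\le G_n.$$

*Proof.* Monotonicity and $\langle v_n,u_{n+1}\rangle\le0$ give $\langle g_{n+1}-g_n,u_{n+1}\rangle\ge\|v_{n+1}\|m_{n+1}$. Since $g_{n+1}-g_n=e_{n+1}-e_n-b_{n+1}$, expansion gives
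$$2\langle g_{n+1}-g_n,u_{n+1}\rangle=G_n-G_{n+1}-\tfrac12\|b_n\|^2-\tfrac12\|b_{n+1}\|^2-2\langle e_n,b_{n+1}\rangle .$$
It remains to use $2|\langle e_n,b_{n+1}\rangle|\le\sigma(\|b_n\|^2+\|b_{n+1}\|^2)$. □

For $p\in VI(F,C)$ put
$$h_n=\lambda\langle F(p),x_n-p\rangle\ge0,\qquad \beta=|1-\tau|\,\lambda\|F(p)\|,$$
$$V_n(p)=\|x_n-p\|^2+2h_{n-1}+\frac{13\bar\tau^2}{\rho}G_n .$$
The next estimate follows the pattern of [8, Lemma 3.1]. The additional term $2\beta m_n$ is the effect of the half-space.

**Lemma 3.5.** *For $n\ge2$, we have $V_{n+1}(p)+\frac12G_{n+1}\le V_n(p)+2\beta m_n$.*

*Proof.* Since $v_{n+1}\in N_C(x_{n+1})$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|u_{n+1}\|^2-2\lambda\langle F(y_n),y_n-p\rangle+2\lambda\langle F(y_n),y_n-x_{n+1}\rangle .$$
By monotonicity and Lemma 3.3,
$$\lambda\langle F(y_n),y_n-p\rangle\ge\lambda\langle F(p),y_n-p\rangle\ge2h_n-h_{n-1}-\beta m_n.$$
Next write $\lambda F(y_n)=-u_n-v_n+\lambda(F(y_n)-F(y_{n-1}))$. Lemma 3.3 gives
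$$\lambda L\|y_n-y_{n-1}\|\le\tfrac12\big(\|b_{n+1}\|+\|u_{n+1}\|+\|b_n\|\big).$$
Using also $\|u_n\|\le\|u_{n+1}\|+\|b_{n+1}\|$ and $\langle v_n,y_n-x_{n+1}\rangle\ge0$, we obtain
$$\begin{aligned}2\lambda\langle F(y_n),y_n-x_{n+1}\rangle&\le\bar\tau\|b_{n+1}\|\big(3\|u_{n+1}\|+3\|b_{n+1}\|+\|b_n\|\big)\\&\le\tfrac14\|u_{n+1}\|^2+\tfrac{25}{2}\bar\tau^2\big(\|b_n\|^2+\|b_{n+1}\|^2\big).\end{aligned}$$
By (3.2), $\frac34\|u_{n+1}\|^2\ge\frac12G_{n+1}-\frac12\|b_{n+1}\|^2$. Consequently,
$$\|x_{n+1}-p\|^2+4h_n+\tfrac12G_{n+1}\le\|x_n-p\|^2+2h_{n-1}+2\beta m_n+13\bar\tau^2\big(\|b_n\|^2+\|b_{n+1}\|^2\big).$$
Lemma 3.4 finishes the proof. □

**Theorem 3.6.** *Suppose that Assumption 1 and (3.1) hold.*

(i) *For every $p\in VI(F,C)$ and $n\ge2$,*
$$\|x_n-p\|^2+\frac n2\|x_n-P_C(x_n-\lambda F(x_n))\|^2\le V_2(p)+G_2+\frac{4(1-\tau)^2\lambda^2\|F(p)\|^2}{1-2\sigma}\ln n .$$

(ii) *Either $\{x_n\}$ and $\{y_n\}$ converge weakly to the same solution, or $\|x_n\|\to\infty$.*

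(iii) *The first alternative holds if $\tau=1$, if $C$ is bounded, or if $\dim\mathbb H<\infty$.*

*Proof.* (i) By Lemmas 3.3 and 3.4,
$$2\beta m_n\le\frac{\rho n}2m_n^2+\frac{2\beta^2}{\rho n}\le\frac n2(G_n-G_{n+1})+\frac{2\beta^2}{\rho n}.$$
So, by Lemma 3.5, $V_n(p)+\frac n2G_n$ increases by at most $2\beta^2/(\rho n)$ from $n$ to $n+1$. Summing gives
$$V_n(p)+\tfrac n2G_n\le V_2(p)+G_2+\frac{2\beta^2}{\rho}\ln n.\tag{3.3}$$
Since $x_n=P_C(x_n+v_n)$, we have $\|x_n-P_C(x_n-\lambda F(x_n))\|\le\|g_n\|$. Now (3.2) proves (i).

(ii) By (3.2) and (3.3), the quantities $G_n$, $g_n$, $u_n$ and $\|g_n\|\,\|x_n\|$ tend to zero. Hence $y_n-x_n\to0$. For $z\in C$,
$$\lambda\langle F(z),z-x_n\rangle\ge\lambda\langle F(x_n),z-x_n\rangle\ge\langle g_n,z-x_n\rangle\to0 .$$
By Lemma 2.2, all weak cluster points are solutions. Taking $z=p$ gives $h_n\to0$, so $V_n(p)-\|x_n-p\|^2\to0$. Lemmas 3.5 and 2.3 now show that
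$$\sum_n m_n<\infty\quad\Longrightarrow\quad\{x_n\}\text{ converges weakly to a solution.}\tag{3.4}$$

Let $Z=\{z\in C:F(z)=0\}$. If $v_n\to0$ along a weakly convergent subsequence, then $F(x_n)\to0$ along it. Its limit then lies in $Z$, by monotonicity and Lemma 2.2 applied on $\mathbb H$.

*Claim.* Let $p$ be a solution, let $c>\liminf V_n(p)$, and put $I=\{n:V_n(p)\le c\}$. If $\{x_n\}_{n\in I}$ has no weak cluster point in $Z$, then $\{x_n\}$ converges weakly.

Indeed, $\{x_n\}_{n\in I}$ is bounded, so $\liminf_{n\in I}\|v_n\|>0$. Lemma 3.4 then gives $\sum_{n\in I}m_n<\infty$. Choose $N$ with
$$V_N(p)+2\beta\sum_{n\in I,\ n\ge N}m_n\le c.$$
By Lemma 3.5 and induction, every $n\ge N$ lies in $I$. Thus (3.4) applies, which proves the claim.

Suppose now that $\|x_n\|\not\to\infty$. If no weak cluster point lies in $Z$, the claim applies with $c$ large.

Otherwise, let $p\in Z$ be a weak cluster point. For each $z\in Z$ the corresponding $\beta$ is zero, so $\|x_n-z\|$ converges. Hence the sequence is bounded, and $p$ is its only weak cluster point in $Z$. Put $\ell=\lim\|x_n-p\|^2$, and suppose that $p'\neq p$ is another weak cluster point. Then
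$$V_n(p')=\ell+\|p'-p\|^2-2\langle x_n-p,p'-p\rangle+o(1).$$
This tends to $\ell-\|p'-p\|^2$ along subsequences converging weakly to $p'$, and to $\ell+\|p'-p\|^2$ along those converging weakly to $p$. The claim, applied to $p'$ with $c=\ell$, gives a contradiction.

(iii) The first two cases follow from (i) and (ii). Let $\dim\mathbb H=d<\infty$. By (3.4) it suffices to prove $\sum m_n<\infty$. Below, $M$ denotes constants that may depend on the orbit and on $d$.

For $j\ge0$ put
$$\delta_j=2^{-j},\qquad I_j=\{n\ge2:\delta_{j+1}^2<G_n\le\delta_j^2\},\qquad s_j=\delta_j|I_j|^{1/2},\qquad S_j=1+s_0+\dots+s_j .$$
The $I_j$ are successive finite intervals of integers, possibly empty. Outside their union, only finitely many $m_n$ are nonzero. Lemma 3.4 and the Cauchy–Schwarz inequality give the first estimate below, and Lemma 3.5 then gives the second:
$$\sum_{n\in I_j}\big(\|b_n\|+m_n\big)\le Ms_j,\qquad \|x_i\|\le MS_j\quad\text{whenever } i\le n\in I_j.\tag{3.5}$$
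We must show that $S_j$ is bounded.

Given $\epsilon\in(0,1)$, call $j$ *$\epsilon$-large* if $s_j\ge\epsilon S_j$. Fix a small constant $c\in(0,1/2)$, specified below, and let $Q$ be an integer with $\epsilon2^Q\ge2/c$. Consider an $\epsilon$-large $j\ge Q$.

*Step 1: the block $I_j$ contains long chords.* Put $\kappa_j=\lfloor c|I_j|^{1/2}\rfloor$. Since $|I_j|^{1/2}\ge\epsilon2^j$, we have $\kappa_j\ge c|I_j|^{1/2}/2\ge1$. Call $n$ *good* if $n,n+\kappa_j\in I_j$ and
$$\sum_{i=n}^{n+\kappa_j}\|b_i\|\le\delta_j/8.$$
At least $|I_j|/2$ indices satisfy $n,n+\kappa_j\in I_j$. By (3.5), their sums add up to at most $(\kappa_j+1)Ms_j\le2cM\delta_j|I_j|$. If $c\le1/(64M)$, at least $|I_j|/4$ indices are therefore good.

For good $n$, (3.2) gives $\|g_n\|\ge3\delta_j/8$, and $\|u_i+g_n\|\le\delta_j/8$ for $n<i\le n+\kappa_j$. Hence
$$\langle g_n,x_n-x_{n+\kappa_j}\rangle\ge\kappa_j\delta_j^2/16\ge c\,\epsilon\,\delta_jS_j/32.\tag{3.6}$$

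*Step 2: later chords are almost orthogonal to $g_n$ on average.* Let $n'\in I_{j'}$ with $j'\ge j+Q$. For $n\in I_j$ put $\chi_n=\langle g_n,x_n-x_{n'}\rangle$. Monotonicity of $\lambda F+N_C$ gives
$$\chi_n\ge\langle g_{n'},x_n-x_{n'}\rangle\ge-M\delta_{j'}S_{j'}.$$
From $g_n=e_n-u_n$ we also get
$$\chi_n\le\tfrac12\|x_{n-1}-x_{n'}\|^2-\tfrac12\|x_n-x_{n'}\|^2+M\|b_n\|S_{j'} .$$
Telescoping, factoring the resulting difference of squares and using (3.5), we find $\sum_{n\in I_j}\chi_n\le MS_jS_{j'}$. Therefore
$$\frac1{|I_j|}\sum_{n\in I_j}\frac{|\chi_n|}{\delta_jS_{j'}}\le M\Big(\frac{\delta_jS_j}{s_j^2}+2^{-Q}\Big)\le M2^{-Q}\epsilon^{-2}.\tag{3.7}$$

*Step 3: counting dimensions.* Suppose that $j_0,\dots,j_d$ are $\epsilon$-large, with $j_0\ge Q$ and $j_{i+1}\ge j_i+Q$. We choose good indices $n_i\in I_{j_i}$ and put
$$a_{il}=\frac{\langle g_{n_i},\,x_{n_l}-x_{n_l+\kappa_{j_l}}\rangle}{\delta_{j_i}S_{j_l}}\qquad(0\le i,l\le d).$$
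Make the choices in the order $n_d,\dots,n_0$. Applying (3.7) to both ends of each chord already chosen, we can arrange that $|a_{il}|\le M2^{-Q}\epsilon^{-2}$ for $l>i$. All entries are bounded by $M$, and $a_{ii}\ge c\epsilon/32$ by (3.6).

The matrix has rank at most $d$, so its determinant vanishes. Every term of the determinant except the diagonal product contains an entry with $l>i$. Thus $\epsilon^{d+3}\le M2^{-Q}$.

This is impossible for $Q=\lceil(d+3)\log_2(1/\epsilon)\rceil+Q_0$ when the integer $Q_0$ is large. For this $Q$, at most $(d+1)Q$ indices are $\epsilon$-large. Integrating this count over $\epsilon\in(0,1)$ gives $\sum_j s_j/S_j<\infty$. Since $1/S_j=\prod_{i\le j}(1-s_i/S_i)$, the sequence $S_j$ is bounded. □

## 4. A divergent example

We prescribe an unbounded sequence and let $C$ be the closed convex hull of this sequence and the origin, which will be a solution. The operator pulls the sequence towards the origin with a force of order $1/n$. The half-space projection displaces $y_n$ by order $1/n$ in a direction orthogonal to $C$. A skew coupling turns this displacement into a force that overcomes the pull.

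The sequence is a damped rotation about a centre lying outside the space, in the spirit of Edelstein [4]. Building a convex set around a prescribed orbit is familiar from Hundal's example [5].

Fix $\alpha\in[0,1/3)$ and put $a=1-\alpha$. In this section, $M$ and the constants in $O(\cdot)$ depend only on $\alpha$. Thresholds for "large $n$" and the terms $o(\cdot)$ may depend on all parameters.

### 4.1. The spiral

For real $\theta$ put
$$\zeta=e^{i\theta-\theta^2},\qquad U=(1-\zeta^{-1})(1-\alpha\zeta^{-1}),\qquad \mu=a\theta+\gamma\theta^3,\qquad \Omega=i\mu(1+U)\zeta^{-1}-U,$$
where $\gamma\in\mathbb R$ is to be chosen. We have $U=ia\theta-\frac{1+\alpha}2\theta^2+O(\theta^3)$. Hence
$$\Omega=\omega\theta^2+O(\theta^3),\qquad \omega=\tfrac{1+\alpha}2+a\alpha>0.$$
Since $\Omega(-\theta)=\overline{\Omega(\theta)}$, the coefficient of $\theta^3$ is $i(\gamma+\gamma_0)$ for a real $\gamma_0$ depending only on $\alpha$. Choose $\gamma=\omega-\gamma_0$. Then
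$$\Omega=\omega\theta^2(1+i\theta)+O(\theta^4)\qquad(0<\theta\le1).\tag{4.1}$$

For $\varepsilon\in(0,1]$, let $\mathbb H_0$ be the space of complex functions that are square integrable on $(0,\varepsilon)$ for the measure $d\theta/\theta$. We use the real inner product
$$\langle f,g\rangle=\operatorname{Re}\int_0^\varepsilon\bar f g\,\frac{d\theta}\theta .$$
The functions $\zeta^n-1$ and $\mu$ belong to $\mathbb H_0$, although nonzero constants do not. Also, $\|\theta^k\zeta^n\|=O(n^{-k/2})$ for $k=1,2$.

For integers $n\ge1$ and $j\ge0$ define
$$J(n,j)=\langle\Omega\zeta^n,\zeta^n-\zeta^j\rangle,\qquad \Lambda(n,j)=\min\Big\{\frac1n,\frac{(j-n)^2}{n^2}\Big\}.$$
For $\xi\in\mathbb H_0$ put $\Psi(\xi)=\langle i\mu,\xi\rangle$.

**Lemma 4.1.** *There is $c_0>0$, depending only on $\alpha$, such that:*

(a) *$J(n,j)\ge c_0\Lambda(n,j)$ for all large $n$ and all $j\ge0$;*

(b) *$n^2J(n,n+l)\to\omega l^2/16$ for every fixed integer $l$;*

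(c) *$n\Psi(\zeta^n-1)\to a$.*

*Proof.* Put $l=j-n$. The case $l=0$ is trivial. For $1\le|l|\le n$,
$$1-\zeta^l=1-e^{il\theta}+l\theta^2+O(l^2\theta^3e^{n\theta^2}),\qquad |1-\zeta^l|=O(|l|\theta e^{n\theta^2}).$$
Since $l\theta^2-\theta\sin l\theta=O(l^2\theta^3)$, formula (4.1) gives
$$\operatorname{Re}\big[\bar\Omega(1-\zeta^l)\big]=\omega\theta^2(1-\cos l\theta)+O(l^2\theta^5e^{n\theta^2}).$$
Integrate against $e^{-2n\theta^2}d\theta/\theta$ and substitute $\theta=t/\sqrt n$. This yields
$$J(n,n+l)=\frac\omega n\int_0^{\varepsilon\sqrt n}te^{-2t^2}\Big(1-\cos\frac{lt}{\sqrt n}\Big)dt+O(l^2n^{-5/2}).\tag{4.2}$$
As $\int_0^\infty t^3e^{-2t^2}dt=1/8$, dominated convergence proves (b).

The function $x\mapsto\int_0^1te^{-2t^2}(1-\cos xt)\,dt$ is continuous and positive for $x\neq0$. It is of exact order $x^2$ at zero and has a positive limit at infinity. So it is at least an absolute multiple of $\min\{1,x^2\}$. For $|l|\le n^{2/3}$, the error in (4.2) is $O(n^{-1/6})\Lambda(n,j)$. This proves (a) in that range.

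For $|l|>n^{2/3}$ we use instead
$$J(n,j)=\omega\int_0^\varepsilon\theta e^{-2n\theta^2}d\theta-\omega\int_0^\varepsilon\theta e^{-(n+j)\theta^2}\cos l\theta\,d\theta+O(n^{-3/2}).$$
The function $\theta e^{-(n+j)\theta^2}$ is unimodal with maximum at most $n^{-1/2}$. Integration by parts therefore bounds the second integral by $2n^{-1/2}/|l|$ in absolute value. Hence $nJ(n,j)\to\omega/4$ uniformly in this range, and (a) follows.

Finally,
$$\Psi(\zeta^n-1)=\int_0^\varepsilon\phi(\theta)\sin n\theta\,d\theta,\qquad \phi=(a+\gamma\theta^2)e^{-n\theta^2}.$$
Integrate by parts twice. The boundary contribution at $0$ is $a/n$, and those at $\varepsilon$ are exponentially small. The remainder is at most $n^{-2}\int|\phi''|=O(n^{-3/2})$. This proves (c). □

### 4.2. The operator

Work in $\mathbb H_0\times\mathbb R\times\mathbb R$ and put $\mathbf e=(0,0,1)$. For parameters $K\in\mathbb R$ and $B>0$ define
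$$A(\xi,s,h)=\big(-i\mu(\xi+\varepsilon s-Kh),\ \ \varepsilon\Psi(\xi)+B\varepsilon h,\ \ -K\Psi(\xi)-B\varepsilon s\big),$$
$$F(x)=Ax+B\mathbf e .$$
Direct expansion gives $\langle Ax,x\rangle=0$, so $A^*=-A$. Both $\sup|\mu|$ and $\|\mu\|$ are $O(\varepsilon)$. Hence $\|A\|\to0$ as $\varepsilon\to0$ with $K$ and $B$ fixed.

Put
$$X_n=(\zeta^n-1,\ 1/\varepsilon,\ 0),\qquad \bar u_n=X_n-(1+\alpha)X_{n-1}+\alpha X_{n-2}=(U\zeta^n,0,0),$$
$$r_n=X_n+\bar u_n,\qquad \bar v_n=-\bar u_n-F(r_{n-1}).$$
We have
$$F(\xi,1/\varepsilon,0)=\big(-i\mu(\xi+1),\ \varepsilon\Psi(\xi),\ -K\Psi(\xi)\big),\tag{4.3}$$
and therefore
$$\bar v_n=(\Omega\zeta^n,\ -\varepsilon\psi_n,\ K\psi_n),\qquad \psi_n=\Psi\big((1+U)\zeta^{n-1}-1\big).\tag{4.4}$$
The point $r_{n-1}$ is a fixed affine combination of $X_{n-1},X_{n-2},X_{n-3}$. Thus $n\psi_n\to a$ by Lemma 4.1(c).

**Lemma 4.2.** *For all large $n$ and $j$,*
$$\|F(X_n)\|\le1,\qquad \Big\|\bar v_n-\frac{aK}n\mathbf e\Big\|\le\frac Mn,\qquad \|A(X_n-X_j)\|\le Mn\Lambda(n,j).$$

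*Proof.* By (4.3) and Lemma 4.1(c), $F(X_n)\to0$. The second estimate follows from (4.4).

For large $k$ we have $\|A(X_{k+1}-X_k)\|=O(1/k)$, because $\|\mu(\zeta-1)\zeta^k\|=O(1/k)$ and $\Psi(\zeta^{k+1}-\zeta^k)=o(1/k)$. Summing gives $\|A(X_n-X_j)\|=O(|j-n|/n)$ for $j\ge n/2$. In all cases, $\|A(X_n-X_j)\|=\|F(X_n)-F(X_j)\|\le2$. Hence
$$\|A(X_n-X_j)\|\le M\min\{1,|j-n|/n\}\le Mn\Lambda(n,j).\qquad\square$$

### 4.3. Divergence at every step size

**Theorem 4.3.** *Let $\mathbb H$ be infinite-dimensional, $\lambda,L>0$ and $\alpha\in[0,1/3)$. Let $\mathcal T\subset[0,\infty)$ be a compact interval with $1\notin\mathcal T$, and put*
$$\delta=\min_{\tau\in\mathcal T}|1-\tau|,\qquad D=\max\Big\{1,\ \max_{\tau\in\mathcal T}|1-\tau|\Big\}.$$
*There exist a closed convex set $C$, an operator $F(x)=Ax+q$ with $A^*=-A$ and $\|A\|\le L$, a solution $p$ with $F(p)\ne0$, and starting points with the following properties.*

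(i) *For every choice of the offsets $\tau_n\in\mathcal T$, Algorithm 1 satisfies*
$$\|x_n-p\|^2\ge c_\alpha\frac{\delta^2}{D^2}\,\lambda^2\|F(p)\|^2\ln n\qquad\text{for all large }n,$$
*where $c_\alpha>0$ depends only on $\alpha$.*

(ii) *If $\mathcal T\subset[0,1)$, the iterates do not change when $H_n$ is replaced by any closed convex set $H_n'$ with*
$$H_n\cap T_1\cap\dots\cap T_{n-1}\subset H_n'\subset H_n .$$

*Proof.* Replacing $(F,L)$ by $(\lambda F,\lambda L)$, we may assume $\lambda=1$. The space of Section 4.2 is separable. It therefore suffices to work there and extend $A$ by zero on the orthogonal complement.

*Choice of parameters.* Let $c_0$ and $M$ be as in Lemmas 4.1 and 4.2, and put $\nu=\omega(1-3\alpha)/16>0$. We make the following choices in order.

1. Take $\eta\in(0,1/2]$, depending only on $\alpha$, with $4M\eta\le c_0$ and $24M\eta\le\nu$. The proof of (ii) adds one more upper bound, also depending only on $\alpha$.
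2. Take $K_0$, depending only on $\alpha$, with $aK_0\ge\max\{2(M+1),\,4\nu/\eta,\,\sqrt{8\nu}\}$.
3. Let $K=\pm K_0D$, with the sign of $1-\tau$ on $\mathcal T$, and let $B=48a|K|/(\nu\delta)$. Then $3/B\le\eta$.
4. Take $\varepsilon$ so small that $\|A\|\le\min\{1,L\}$.
5. Take $N$ so large that Lemmas 4.1(a) and 4.2 and the bound $\psi_n\le2/n$ hold from index $N-1$ on. We enlarge $N$ below when applying Lemma 4.1(b).

Define
$$C=\overline{\operatorname{conv}}\big(\{0\}\cup\{X_j:j\ge N-1\}\big).$$
Since $F(0)=B\mathbf e$ is orthogonal to $C$, the point $p=0$ is a solution.

For convenience, we number the iterations from $N$. Start with
$$x_{N-1}=X_{N-1},\qquad x_N=X_N,\qquad y_N=r_N-\frac3{BN}\mathbf e.$$
We prove by induction that, for $n\ge N$,
$$x_n=X_n,\qquad y_n=r_n+k_n,\qquad \|k_n\|\le\frac\eta n,\qquad \langle k_n,\mathbf e\rangle\le-\frac3{Bn}.\tag{4.5}$$
This holds for $n=N$. Let $n>N$ and assume it for the earlier indices.

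*The projection onto $C$.* We have $w_{n-1}=X_n-\bar u_n$. Hence
$$w_{n-1}-F(y_{n-1})=X_n+v,\qquad v=\bar v_n-Ak_{n-1}.$$
By (4.4) and skew-adjointness,
$$\langle v,X_n-X_j\rangle=J(n,j)+\langle k_{n-1},A(X_n-X_j)\rangle.$$
Since $\|k_{n-1}\|\le2\eta/n$, Lemmas 4.1 and 4.2 give, for all $j\ge N-1$,
$$\big|\langle v,X_n-X_j\rangle-J(n,j)\big|\le2M\eta\,\Lambda(n,j),\qquad \langle v,X_n-X_j\rangle\ge\frac{c_0}2\Lambda(n,j).\tag{4.6}$$
For the remaining generator $0$ of $C$, use $AX_n=F(X_n)-B\mathbf e$ and $J(n,0)\ge0$:
$$\begin{aligned}\langle v,X_n\rangle&=J(n,0)-\psi_n+\langle k_{n-1},F(X_n)\rangle-B\langle k_{n-1},\mathbf e\rangle\\&\ge-\frac2n-\frac1n+\frac3n=0 .\end{aligned}$$
Thus $v\in N_C(X_n)$. It follows that $x_n=X_n$, $u_n=\bar u_n$ and $v_n=v$.

*The projection onto $H_n$.* Write $u_n=(1+\alpha)(X_n-X_{n-1})-\alpha(X_n-X_{n-2})$. By Lemma 4.1(b) and (4.6),
$$|n^2\langle v_n,u_n\rangle-\nu|\le6M\eta+o(1).$$
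The term $o(1)$ comes from $J$ alone, so it is independent of $N$ and of the offsets. For $N$ large we obtain
$$\frac\nu{2n^2}\le\langle v_n,u_n\rangle\le\frac{2\nu}{n^2}.\tag{4.7}$$
Moreover, Lemma 4.2 and $\|A\|\le1$ give
$$\Big\|v_n-\frac{aK}n\mathbf e\Big\|\le\frac{M+1}n\le\frac{a|K|}{2n}.\tag{4.8}$$
So $\langle v_n,\mathbf e\rangle$ has the sign of $K$, and
$$\frac{a|K|}{2n}\le|\langle v_n,\mathbf e\rangle|\le\|v_n\|\le\frac{2a|K|}n .$$

The number $t=(1-\tau_n)\langle v_n,u_n\rangle/\|v_n\|^2$ also has the sign of $K$, and $|t|\le8\nu D/(aK)^2\le1$. By Lemma 3.2, $y_n=r_n+k_n$ with $k_n=-tv_n$. Hence
$$\|k_n\|\le\frac{4\nu D}{a|K|n}\le\frac\eta n,\qquad \langle k_n,\mathbf e\rangle\le-\frac{\delta\nu}{16a|K|n}=-\frac3{Bn}.$$
This completes the induction.

*Proof of* (i). For $\theta\ge n^{-1/2}$ we have $|\zeta^n-1|\ge1-e^{-1}$. Therefore, for large $n$,
$$\|X_n\|^2\ge(1-e^{-1})^2\ln(\varepsilon\sqrt n)\ge\tfrac16\ln n .$$
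The lower bound remains valid after renumbering the iterations from $0$. Finally, $(\delta/D)\|F(0)\|=48aK_0/\nu$ depends only on $\alpha$. This proves (i).

*Proof of* (ii). It suffices to show that $y_n\in T_j$ for $N<j<n$. Indeed, a projection onto $H_n$ that lies in $H_n'\subset H_n$ is also the projection onto $H_n'$.

Here $K>0$ and $t>0$. By (4.8), both $v_j$ and $v_n$ make an angle of at most $\pi/6$ with $\mathbf e$. Hence $\langle v_j,k_n\rangle\le0$, and it remains to prove
$$\langle v_j,X_j-r_n\rangle\ge0.\tag{4.9}$$

Put $l=n-j\ge1$. The vector
$$r_n-\alpha X_n-aX_{n+1}=\big((U-a(\zeta-1))\zeta^n,\ 0,\ 0\big)$$
is orthogonal to $\mathbf e$. Its norm is $O(1/n)$, because $U-a(\zeta-1)=O(\theta^2)$. By (4.6) and (4.8) at index $j$,
$$j^2\langle v_j,X_j-r_n\rangle\ge\frac{c_0}2\min\{j,l^2\}-O(1).$$
This proves (4.9) for $l\ge l_0$, where $l_0$ depends only on $\alpha$, provided $N\ge l_0^2$.

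For $l<l_0$, use $r_n=2X_n-(1+\alpha)X_{n-1}+\alpha X_{n-2}$. Lemma 4.1(b) and (4.6) give
$$j^2\langle v_j,X_j-r_n\rangle=\frac\omega{16}\big(l^2+2al-1+3\alpha\big)+O(\eta l_0^2)+o(1).$$
The bracket is at least $2$. So (4.9) holds when $\eta$ is small in terms of $\alpha$ and $N$ is large. □

**Corollary 4.4.** *Let $\mathbb H$ be infinite-dimensional, $L>0$, $\alpha=0$ and $\tau_n\equiv\tau\ge0$. The following are equivalent.*

(a) *There is a step size for which Algorithm 1 converges weakly for every problem satisfying Assumption 1 and all starting points.*

(b) *$\tau=1$.*

*Proof.* Combine Theorem 3.6(iii) with Theorem 4.3 for $\mathcal T=\{\tau\}$. Weakly convergent sequences are bounded. □

## 5. Conclusion

The interchanged scheme of [13, Corollary 3.1] cannot be repaired by using the supporting half-space, or even the intersection of all supporting half-spaces found so far. This holds for every step size and every constant inertial parameter allowed there, since $\sqrt5-2<1/3$. It holds even for affine monotone operators.

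Without inertia, the only constant offset that works for all monotone Lipschitz problems in an infinite-dimensional space is the one that gives the reflected gradient method. For every other constant offset, with $\lambda L\max\{1,\tau\}<1/2$, the worst-case growth of the iterates has exact order $\sqrt{\ln n}$.

Our positive results do not cover inertia or merely pseudomonotone operators. We also do not claim that the logarithm in the residual estimate of Theorem 3.6(i) is necessary.
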